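# A Characterization of the Loss Functions That Are Gibbs Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the continuous losses of a convex combination of classifiers that can be written as the zero-one risk of a Gibbs classifier at the price of a constant factor in the KL divergence. However that Gibbs classifier is built, the same factor is achieved by consulting a random number of independent voters. The best factor is governed by the polynomial approximation errors of the loss. The same errors determine when the divergence must grow as a power of the number $N$ of voters: its optimal order is $\ln N$ for the sigmoid loss, $\ln^2 N$ for the squared hinge loss, and $\sqrt N$ for the hinge loss.

## 1 Introduction

The PAC-Bayes theorem [1, 2] bounds the risk of a Gibbs classifier, which is linear in the posterior $Q$. Germain, Lacasse, Laviolette and Marchand [3] observed that it also applies to nonlinear losses. If a loss has absolutely summable Taylor coefficients, then it is, up to a scaling factor $c$, the Gibbs risk of a new posterior on products of voters. The KL divergence is multiplied by a constant $\overline k$. Many other auxiliary posteriors have been used for weighted votes. These include pairs of voters [4, 5], votes of a fixed number of sampled voters [6, 7], and Gaussian or Dirichlet perturbations of the weights [8, 9, 10].

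Which losses can be reached by *any* such change of posterior, and what is the smallest possible $\overline k$? To our knowledge, this has not been asked. We show that the smallest $\overline k$ is exactly the smallest mean size of a *poll* that reproduces the loss. A poll draws a random number of voters from $Q$ and applies a rule to their answers. We then characterize the losses for which this number is finite, and show that rougher losses have a cost polynomial in the number of voters. In particular, the dimension-free bound that Rademacher complexity gives for the hinge loss [11] cannot be obtained by rewriting that loss as a Gibbs risk.

A poll is a Bernoulli factory [12] whose number of tosses does not depend on their outcomes. Holtz, Nazarov and Peres [13] related the simulation rates of Bernoulli factories to Hölder smoothness, and Koskela et al. [14] gave factories with an outcome-independent number of tosses. The existence of polls for sufficiently smooth functions is due to these works. What we add on polls is a necessary and sufficient condition for a finite mean size, with a two-sided estimate of that size.

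Our proof that polls are optimal uses the density-restoring partition of Göös, Pitassi and Watson [15]. They relate communication to query complexity up to a constant factor. Here the resource is KL divergence, and no constant is lost.

## 2 Basic Definitions and Motivation

Examples $(\mathbf x,y)$, with $y\in\{\pm1\}$, are drawn from an unknown distribution $D$. Given a set $\mathcal H$ of binary classifiers, called voters, the *error pattern* $a$ of an example has entries $a_h=-yh(\mathbf x)$. If $W_Q$ is the $Q$-weight of the voters that err, then
$$s_Q(a)\overset{\rm def}{=}\mathop{\mathbf E}_{h\sim Q}a_h=2W_Q(\mathbf x,y)-1 .$$
We consider losses of the form $\frac12+\frac12\psi(s_Q(a))$, where $\psi$ is any continuous function on $[-1,1]$. We write $\zeta_Q$ for the expected loss and $\widehat{\zeta_Q}$ for its average on $m$ independent examples. The supremum norm is $\|\cdot\|$, and $[n]=\{1,\dots,n\}$.

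A *Gibbs representation* of $\psi$ on $N$ voters, with scaling factor $c>0$, consists of a probability space $(\overline{\mathcal H},\overline P)$, a measurable function $T:\overline{\mathcal H}\times\{\pm1\}^N\to[-1,1]$, and an arbitrary map $Q\mapsto\overline Q$ into the distributions on $\overline{\mathcal H}$, such that
$$\mathop{\mathbf E}_{Y\sim\overline Q}T(Y,a)=\frac1c\,\psi(s_Q(a))\qquad\forall Q,\ \forall a. \tag{1}$$
Appending a uniform random seed to $Y$ turns $(1+T)/2$ into a zero-one loss without changing any divergence. The PAC-Bayes theorem [2] then states that, with probability at least $1-\delta$, every $Q$ satisfies
$$\mathrm{kl}\Big(\tfrac12+\tfrac1c\big[\widehat{\zeta_Q}-\tfrac12\big]\,\Big\|\,\tfrac12+\tfrac1c\big[\zeta_Q-\tfrac12\big]\Big)\le\frac1m\Big[\mathrm{KL}(\overline Q\|\overline P)+\ln\frac{m+1}\delta\Big]. \tag{2}$$

This definition covers every exact reduction. Indeed, all error patterns occur for $N$ decision stumps on $N$ binary attributes. If the Gibbs risk of $\overline Q$ equals $\frac12+\frac1c[\zeta_Q-\frac12]$ for every $D$, then taking point masses for $D$ gives Equation 1.

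The *cost* of a representation is $\sup_Q\mathrm{KL}(\overline Q\|\overline P)$. We denote by $\Gamma_N(\psi,c)$ the infimum of the costs. For comparison, the uniform prior $P$ on $\mathcal H$ has $\sup_Q\mathrm{KL}(Q\|P)=\ln N$.

Let $\mathbf E_s$ denote expectation over independent signs $\sigma_1,\sigma_2,\dots$ of mean $s$. A *poll* consists of probabilities $(\pi_k)_{k\ge0}$ and rules $b_k:\{\pm1\}^k\to[-1,1]$. Its *response* and its *mean size* are
$$p(s)=\sum_k\pi_k\,\mathbf E_s\,b_k(\sigma_1,\dots,\sigma_k),\qquad \overline k=\sum_k k\pi_k .$$
Let $\kappa(\psi,c)\in[0,\infty]$ be the infimum of $\overline k$ over the polls with response $\psi/c$.

Such a poll gives a representation. Draw $k\sim\pi$, draw $k$ voters independently from $Q$ (from $P$ for the prior), and apply $b_k$ to their entries in $a$. For every $\mathcal H$, $P$ and $Q$, we get
$$\mathrm{KL}(\overline Q\|\overline P)=\overline k\cdot\mathrm{KL}(Q\|P). \tag{3}$$
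The construction of [3], for $\psi(s)=\sum_k g(k)s^k$, is the poll with $\pi_k=|g(k)|/c$ and $b_k=\mathrm{sgn}(g(k))\,\sigma_1\cdots\sigma_k$. A general representation has much more freedom. It sees the weights of $Q$ exactly, and it may round, perturb or encode them in a way tailored to the prior.

## 3 Polls Are Optimal Among All Gibbs Representations

We will extract a poll from an arbitrary representation. The first step is the partition of [15], stated for a general distribution. Throughout, $U$ denotes a uniform distribution.

**Lemma 1** *Let $\mu$ be a distribution on $[M]^n$ and let $1\le t<M$. The support of $\mu$ can be partitioned into pieces, each carrying a set $I\subseteq[n]$, with the following properties. On each piece, $u_I$ is constant. Conditionally on a piece, every value of $u_S$ has probability at most $t^{-|S|}$ whenever $S\cap I=\emptyset$. Finally,*
$$\mathbf E_\mu|I|\le\frac{\mathrm{KL}(\mu\|U)+1}{\ln(M/t)} .$$

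**Proof** At step $j$, condition $\mu$ on the points not yet removed, and let $r_j$ be their mass. Choose an inclusion-maximal set $I_j$, possibly empty, such that some value of $u_{I_j}$ has conditional probability at least $t^{-|I_j|}$. Remove the points having this value. They form a piece of mass $p_j\ge r_jt^{-|I_j|}$, and the bound on $u_S$ follows from maximality. The entropy of $\mu$ is at most
$$\sum_jp_j\Big[\ln\frac1{p_j}+(n-|I_j|)\ln M\Big]\le n\ln M-\mathbf E|I|\,\ln\frac Mt+\sum_jp_j\ln\frac1{r_j}.$$
Since $p_j=r_j-r_{j+1}$, the last sum is at most $\int_0^1\ln(1/r)\,dr=1$. ∎

Let $B_n\psi(s)=\mathbf E_s\,\psi\big(\frac1n\sum_{i\le n}\sigma_i\big)$ be the Bernstein polynomial of $\psi$. It converges uniformly to $\psi$.

**Lemma 2** *Suppose that $\psi$ has a representation of cost $\Gamma$ on $N\ge nM$ voters, and let $n\le t<M$. Then some poll satisfies*
$$\overline k\le\frac{\Gamma+1}{\ln(M/t)},\qquad\Big\|p-\frac1cB_n\psi\Big\|\le\sqrt{\frac{2n}t}.$$

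**Proof** Index $nM$ of the voters by $[n]\times[M]$. The others receive weight zero and a fixed entry in every pattern. Draw $u$ uniformly in $[M]^n$, let $Q_u$ be uniform on the $n$ voters $(i,u_i)$, and draw $Y\sim\overline{Q_u}$. If $\mu_Y$ is the law of $u$ given $Y$, the mutual information of $u$ and $Y$ satisfies
$$\mathbf E\,\mathrm{KL}(\mu_Y\|U)\le\mathbf E\,\mathrm{KL}(\overline{Q_u}\|\overline P)\le\Gamma. \tag{4}$$
Apply Lemma 1 to $\mu_Y$, with a fixed rule for breaking ties. Let $Z$ consist of $Y$ and the piece containing $u$. The set $I$ of this piece satisfies $\mathbf E|I|\le(\Gamma+1)/\ln(M/t)$.

Given $(u,Y)$, draw a pattern $a$ with independent entries. The entries $a_{i,u_i}$ have mean $s$, and all others have mean zero. Equation 1 gives $\mathbf E\,T(Y,a)=B_n\psi(s)/c$.

Draw $a'$ in the same way, but give mean $s$ only to the entries $(i,u_i)$ with $i\in I$. Then $p(s)=\mathbf E\,T(Y,a')$ is the response of a poll of size $|I|$. Its rule $b_k$ is the conditional mean of $T(Y,a')$ given $|I|=k$ and the list of the $k$ biased entries. Neither this rule nor the law of $|I|$ depends on $s$.

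It remains to compare $a$ and $a'$ given $Z$. In both patterns, the rows in $I$ have the same law and are independent of the other rows. The other rows of $a'$ are uniform, while those of $a$ have density
$$L(a)=\mathop{\mathbf E}_{u\mid Z}\prod_{i\notin I}(1+s\,a_{i,u_i})$$
with respect to $U$. Let $u'$ be a conditionally independent copy of $u$. Then
$$\mathbf E_UL^2=\mathop{\mathbf E}_{u,u'\mid Z}\prod_{i\notin I}\big(1+s^2\mathbf 1_{u_i=u_i'}\big)\le\sum_{S\subseteq[n]\setminus I}\Pr(u_S=u'_S\mid Z)\le\Big(1+\frac1t\Big)^n .$$
Hence $\mathbf E_U|L-1|\le\sqrt{e^{n/t}-1}\le\sqrt{2n/t}$. The claim follows because $|T|\le1$. ∎

Letting $N$ grow gives our first main result.

**Theorem 1** *For any continuous $\psi$ and any $c>0$,*
$$\lim_{N\to\infty}\frac{\Gamma_N(\psi,c)}{\ln N}=\kappa(\psi,c).$$
*When $\kappa(\psi,c)$ is finite, it is attained by a poll.*

**Proof** Equation 3 gives $\Gamma_N\le\kappa\ln N$. Conversely, suppose that $\kappa_0=\liminf\Gamma_N/\ln N$ is finite. Apply Lemma 2 with $n=\lfloor\ln N\rfloor$, $t=n^2$ and $M=\lfloor N/n\rfloor$, so that $\ln(M/t)\sim\ln N$. Along a subsequence, we obtain polls of mean size at most $\kappa_0+o(1)$ whose responses converge to $\psi/c$.

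Pass to a further subsequence on which every $\pi_k$ and every $b_k$ converges. The mean sizes are bounded, so the distributions $\pi$ are tight. The limit is therefore a poll with response $\psi/c$. By Fatou's lemma, its mean size is at most $\kappa_0$. ∎

Suppose, for instance, that some construction achieves $\mathrm{KL}(\overline Q\|\overline P)\le\overline k\cdot\mathrm{KL}(Q\|P)+o(\ln N)$ for the uniform prior alone. Theorem 1 then provides a single poll that achieves the same $c$ and $\overline k$ for every set of voters and every prior, with no additive term.

## 4 The Cost of a Loss Is Determined by Its Smoothness

For $d\ge1$, let $E_d(\psi)$ be the uniform distance from $\psi$ to the polynomials of degree less than $d$, and put
$$\|\psi\|_*\overset{\rm def}{=}\sum_{d\ge1}d\,E_d(\psi).$$
We use the following classical facts [16, 17].

* If $\psi^{(r)}$ is Hölder with exponent $\theta\in(0,1]$, then $E_d(\psi)=O(d^{-r-\theta})$ (Jackson's theorem).
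* A polynomial $f$ of degree at most $d$ satisfies $|f'''|=O(d^3\|f\|)$ on each compact subset of $(-1,1)$ (Bernstein's inequality).
* Write $\mathcal Df=(1-s^2)f''$. There is a universal $C$ such that $E_d(f)\le C\|\mathcal Df\|/d^2$ for all smooth $f$ and all $d\ge4$.

Moreover, $\mathcal Df=\frac{d^2}{d\theta^2}f(\cos\theta)+sf'$ at $s=\cos\theta$. The inequalities of Bernstein and Markov bound each term by $d^2\|f\|$ when $f$ is a polynomial of degree at most $d$, so
$$\|\mathcal Df\|\le2d^2\|f\|. \tag{5}$$
In the variable $w=(1+s)/2$, we have $\mathcal D=w(1-w)\,d^2/dw^2$.

### 4.1 Losses of Logarithmic Cost

**Lemma 3** *Every poll satisfies $\|p\|_*\le9\overline k$.*

**Proof** By subadditivity of $E_d$, it suffices to treat a single rule $b$ of size $k\ge1$. View $b$ as a diagonal matrix of norm at most one. Then $p(\cos\theta)=\langle V,bV\rangle$, where
$$V=\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big)^{\otimes k}=2^{-k/2}\sum_{\omega\in\{\pm1\}^k}e^{i\theta\sum_l\omega_l/2}\;v_{\omega_1}\otimes\dots\otimes v_{\omega_k}$$
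and the vectors $v_{\pm1}=(1,\mp i)/\sqrt2$ are orthonormal.

Let $V_d$ retain the terms with $|\sum_l\omega_l|<d$. Hoeffding's inequality gives $|V-V_d|^2\le2e^{-d^2/2k}$. The even part of $\langle V_d,bV_d\rangle$ is a real polynomial in $\cos\theta$ of degree less than $d$. Hence $E_d(p)\le2\sqrt2\,e^{-d^2/4k}$. Bounding a unimodal sum by its integral plus its maximum, we get
$$\|p\|_*\le2\sqrt2\,\big(2k+\sqrt{2k/e}\big)\le9k.\qquad∎$$

For the converse, write $\epsilon_j=E_{2^j}(\psi)$, and let $p_j$ be a polynomial of degree less than $2^j$ that attains this error.

**Lemma 4** *Suppose that $\|\psi\|\le1-\eta$ with $\eta\in(0,1]$, and that $\sum_{j\ge J}\epsilon_j\le\eta/10$. Then $\psi$ is the response of a poll with symmetric rules. This poll uses $16\cdot4^j$ voters with probability $4\epsilon_j$ for each $j\ge J$. Otherwise it uses at most $5\cdot4^J/\eta$ voters, and none if $J=0$.*

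**Proof** In the variable $w$, Taylor's formula gives
$$|f(w')-f(w)-f'(w)(w'-w)|\le\|\mathcal Df\|\,\mathrm{kl}(w'\|w)\le\|\mathcal Df\|\frac{(w'-w)^2}{w(1-w)} .$$
Averaging over a binomial proportion $w'$ yields $\|B_kf-f\|\le\|\mathcal Df\|/k$.

The operator $B_k$ preserves the polynomials of degree at most $d$. By Equation 5, if $k>2d^2$, it is invertible on this space and its inverse has norm at most $(1-2d^2/k)^{-1}$. Every such polynomial $f$ is thus the $\mathbf E_s$-mean of the symmetric function $(B_k^{-1}f)\big(\frac1k\sum_i\sigma_i\big)$.

Apply this to each term of $\psi=p_J+\sum_{j\ge J}(p_{j+1}-p_j)$. For $p_{j+1}-p_j$, the choice $k=16\cdot4^j$ gives a function bounded by $4\epsilon_j$. For $p_J$, the choice $k=\lceil4^{J+1}/\eta\rceil$ gives a function bounded by
$$\frac{1-0.9\eta}{1-0.5\eta}\le1-0.4\eta .$$
If $J=0$, then $p_J$ is constant and needs no voter.

These bounds sum to at most one. Use them as probabilities, divide each function by its bound, and output zero with the remaining probability. ∎

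The two lemmas determine $\kappa$ up to constants.

**Theorem 2** *For any continuous $\psi$ and any $c>\|\psi\|$, with $\eta=1-\|\psi\|/c$,*
$$\frac{\|\psi\|_*}{9c}\le\kappa(\psi,c)\le\frac{800}{\eta^2}\cdot\frac{\|\psi\|_*}{c}.$$
*Consequently, $\Gamma_N(\psi,c)=O(\ln N)$ if and only if $\sum_d d\,E_d(\psi)<\infty$.*

**Proof** Rescale so that $c=1$. The lower bound is Lemma 3. For the upper bound, assume that $A=\|\psi\|_*$ is finite. Since $E_d$ is nonincreasing, $\sum_j4^j\epsilon_j\le3A$.

Take the least $J$ allowed in Lemma 4. If $J\ge1$, then $\eta/10<3A/4^{J-1}$, so $4^J<120A/\eta$. In all cases the mean size is at most $600A/\eta^2+192A$. The last assertion follows from Theorem 1. ∎

The condition holds as soon as $\psi''$ is Hölder continuous. Conversely, it forces $\psi$ to be twice continuously differentiable on $(-1,1)$, because Equation 5 makes $\sum_j\mathcal D(p_{j+1}-p_j)$ converge uniformly. Note also that any such loss with values in $(0,1)$ can be represented with $c=1$, so that no scaling factor remains in Equation 2.

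### 4.2 Losses of Polynomial Cost

Lemma 2 needs $N$ to be much larger than $n$, so it cannot give sharp powers of $N$. We now use only $4n$ voters.

We need the level-two inequality (see [18]): every distribution $\nu$ on $\{\pm1\}^n$ satisfies
$$\Big(\sum_{i<j}(\mathbf E_\nu v_iv_j)^2\Big)^{1/2}\le2e\,\big(\mathrm{KL}(\nu\|U)+\ln2\big). \tag{6}$$
Indeed, let $G=\sum_{i<j}g_{ij}v_iv_j$ with $\sum g_{ij}^2=1$. Bonami's inequality gives $\mathbf E_U|G|^r\le r^r$ for integers $r\ge1$, so $\mathbf E_Ue^{G/2e}\le2$. Equation 6 follows by change of measure and maximization over $g$.

**Lemma 5** *Suppose that $\psi$ has a representation of cost $\Gamma$ on $N\ge4n$ voters. For any probability vector $(q_1,\dots,q_n)$, the polynomial $f(s)=\mathbf E_s\,\psi(\sum_iq_i\sigma_i)$ satisfies*
$$\|\mathcal Df\|\le44\,c\,(\Gamma+4).$$

**Proof** Rescale so that $c=1$, and index $4n$ voters by $[n]\times\{\pm1\}^2$. Draw $u$ uniformly in $(\{\pm1\}^2)^n$. Let $Q_u$ give weight $q_i$ to the voter $(i,u_i)$, and draw $Y\sim\overline{Q_u}$.

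Independently, draw $\ell$ uniformly in $\{1,2\}^n$. Let $v_i$ be bit number $\ell_i$ of $u_i$, and let $v_i'$ be the other bit. For $z\in\{\pm1\}^n$, let $a^z$ be the pattern whose entry at the voter $(i,\omega)$ is $z_i\omega_{\ell_i}$. With $\sigma v$ denoting the coordinatewise product, Equation 1 gives
$$F(\sigma)\overset{\rm def}{=}\mathbf E\,T(Y,a^{\sigma v})=\psi\Big(\sum_iq_i\sigma_i\Big). \tag{7}$$

*Step 1: bounding the density of $u$.* Let $\rho_Y$ be the density of $u$ given $Y$ with respect to $U$. Put $\Lambda=\lceil(\ln\rho_Y(u))_+\rceil$ and $Z=(Y,\Lambda)$. Equation 4 and the inequality $r\ln(1/r)\le1/e$ give $\mathbf E\Lambda\le\Gamma+2$.

Given $Z$, the density of $u$ is at most $e^K$, where $K=\Lambda-\ln\Pr(\Lambda\mid Y)$. The entropy of a nonnegative integer variable is at most its mean plus one. Hence $\mathbf EK\le2\Gamma+5$.

Let $\Delta$ be the divergence from $U$ of the law of $v'$ given $(Z,\ell,v)$. If $r$ is the density of $v$ given $(Z,\ell)$, then $\Delta\le K+\ln(1/r(v))$. The last term exceeds $t\ge0$ with conditional probability at most $e^{-t}$. Therefore
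$$\mathbf E\big[(\Delta+\ln2)^2\mid Z\big]^{1/2}\le K+3. \tag{8}$$

*Step 2: a formula for $f''$.* Fix $s\in[0,1)$ and put $\varepsilon=1-s$. Independently of $(u,Y,\ell)$, let $R$ contain each $i\in[n]$ independently with probability $\varepsilon$. Take $\sigma_i$ uniform for $i\in R$, and $\sigma_i=1$ otherwise. Put $z=\sigma v$. Then, with sums over ordered pairs,
$$\varepsilon^2f''(s)=\mathbf E\Big[F(\sigma)\sum_{i\ne j\in R}\sigma_i\sigma_j\Big]=\mathbf E\Big[T(Y,a^z)\sum_{i\ne j\in R}z_iz_jv_iv_j\Big].$$
The first equality holds by linearity, since both sides equal $\varepsilon^2|S|(|S|-1)s^{|S|-2}$ when $F=\prod_{i\in S}\sigma_i$.

Let $\mathcal G=(Z,\ell,R,v_{[n]\setminus R})$ and $m_{ij}=\mathbf E[v_iv_j\mid\mathcal G]$. Given $\mathcal G$, the value $T(Y,a^z)$ is a function of $z_R$, which is uniform and independent of $v$. The inequalities of Bessel and Cauchy-Schwarz give
$$\varepsilon^2|f''(s)|\le2\,\mathbf E\Big(\sum_{i<j}\mathbf 1_{i,j\in R}\,m_{ij}^2\Big)^{1/2}. \tag{9}$$

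*Step 3: exchanging the two bits.* When $i,j\in R$, switching $\ell_i$ and $\ell_j$ preserves the joint law and leaves $v_{[n]\setminus R}$ unchanged. It turns $m_{ij}$ into $\mathbf E[v_i'v_j'\mid\mathcal G]$. Jensen's inequality and the independence of $R$ then give
$$\mathbf E\big[\mathbf 1_{i,j\in R}\,m_{ij}^2\mid Z\big]\le\varepsilon^2\,\mathbf E\Big[\mathbf E[v_i'v_j'\mid Z,\ell,v]^2\Bigm|Z\Big].$$
By Equations 6 and 8, the sum over $i<j$ is at most $(2e\varepsilon)^2(K+3)^2$. Applying Jensen's inequality given $Z$ in Equation 9, we obtain
$$\varepsilon|f''(s)|\le4e\,(\mathbf EK+3)\le8e\,(\Gamma+4).$$
Since $1-s^2\le2\varepsilon$, the claim holds for $s\ge0$. For $s<0$, take $\varepsilon=1+s$ and $\sigma_i=-1$ outside $R$. ∎

To recover $\psi$ from these averages, draw $q$ uniformly in the simplex and put $A_n\psi(s)=\mathbf E_q\mathbf E_s\,\psi(\sum_{i\le n}q_i\sigma_i)$. This is the genuine Bernstein-Durrmeyer operator. It satisfies $A_n\psi\to\psi$ uniformly, as well as the known identity [19]
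$$n(n-1)\,(A_{n-1}\psi-A_n\psi)=\mathcal DA_n\psi\qquad(n\ge2). \tag{10}$$
To check Equation 10, it suffices by density to take $\psi=w^r$ with $r\ge1$. For $1\le j\le r$, the coefficient of $w^j$ in $A_n\psi$ is
$$\binom{r-1}{j-1}\frac{r!}{j!}\cdot\frac{n(n-1)\cdots(n-j+1)}{n(n+1)\cdots(n+r-1)},$$
and each side of Equation 10 multiplies it by $(r-j)(n-j)-j(j-1)$.

This leads to our second characterization.

**Theorem 3** *For any continuous $\psi$, any $c>\|\psi\|$ and any $\alpha\in(0,2)$,*
$$\Gamma_N(\psi,c)=O(N^{1-\alpha/2})\quad\Longleftrightarrow\quad E_d(\psi)=O(d^{-\alpha}).$$

**Proof** Assume the bound on $\Gamma_N$. Averaging Lemma 5 over $q$ gives $\|\mathcal DA_n\psi\|=O(n^{1-\alpha/2})$. Summing Equation 10 then gives $\|\psi-A_n\psi\|=O(n^{-\alpha/2})$. With $n=d^2$,
$$E_d(\psi)\le\|\psi-A_n\psi\|+\frac{C}{d^2}\|\mathcal DA_n\psi\|=O(d^{-\alpha}).$$

Conversely, whenever $\sum_j\epsilon_j<\infty$, Lemma 4 applies to $\psi/c$ for some $J$. Its rules are symmetric, so $Y$ only needs to record the chosen rule and the multiset of drawn voters. Let $\overline P$ choose the rule with the same probabilities, and then a uniform multiset. The logarithm of the number of multisets of size $k\ge1$ is at most
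$$\ln\binom{N+k}k\le\min(k,N)\,\big(2+|\ln(N/k)|\big).$$
Therefore
$$\Gamma_N=O\Big(\ln N+\sum_j\epsilon_j\min(4^j,N)\big(1+|\ln(N/4^j)|\big)\Big). \tag{11}$$
If $\epsilon_j=O(2^{-\alpha j})$, the resulting bounds on the terms decay geometrically on both sides of $4^j=N$. The sum is then $O(N^{1-\alpha/2})$. ∎

## 5 Behavior of the Cost for Standard Losses

### 5.1 Results for the Exponential Loss

Let $\psi(s)=\sum_{k\ge1}g(k)s^k$ with $g(k)\ge0$, and let $c\ge\psi(1)$. Among $k$ signs of mean $s$, some sign is negative with probability at most $k(1-s)/2$. Every poll therefore satisfies $|p(1)-p(s)|\le\overline k(1-s)$. Letting $s\to1$ gives $c\,\kappa\ge\sum_kk\,g(k)$, and the product classifiers of [3] attain this value.

For the exponential loss, $\psi(s)=e^{\beta s}-1$, and so $\kappa(\psi,c)=\beta e^\beta/c$. By Theorem 1, no other classifiers and no other prior can improve the factor $\overline k$ of [3] for this loss.

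### 5.2 Results for the Sigmoid Loss

For $\psi(s)=\tanh(\beta s)$, products of voters require $\beta<\pi/2$ and $c=\tan\beta$. Majority votes do much better. The identity below is a discrete analogue of the fact that the logistic distribution is a scale mixture of Gaussians [20].

Let $M_j$ be the response of the majority of $2j+1$ signs. Its derivative is $2j+1$ times the probability of a tie among $2j$ signs, so
$$M_j'(s)=c_j(1-s^2)^j,\qquad c_j=(2j+1)\binom{2j}j4^{-j}.$$
Wallis' inequalities give $2j+1\le\frac\pi2c_j^2\le2j+2$.

Put $\lambda_l=4\beta^2/((2l-1)\pi)^2$, so that $\sum_{l\ge1}\lambda_l=\beta^2/2$. The product formula for $\cosh$ gives
$$\cosh^{-2}(\beta s)=\prod_{l\ge1}(1+\lambda_ls^2)^{-2}.$$
Now $(1+\lambda s^2)^{-1}$ is the generating function, evaluated at $1-s^2$, of a geometric variable of mean $\lambda$. Hence $\cosh^{-2}(\beta s)=\mathbf E(1-s^2)^X$ for a nonnegative integer variable $X$ of mean $\beta^2$. Integrating from $0$ to $s$, we find
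$$\tanh(\beta s)=\sum_{j\ge0}\frac{\beta\Pr(X=j)}{c_j}\,M_j(s).$$
Setting $s=1$ shows that the coefficients sum to $\tanh\beta<1$. This is therefore a poll with $c=1$, and its mean size is
$$\beta\,\mathbf E\frac{2X+1}{c_X}\le\beta\sqrt{\tfrac\pi2(2\beta^2+1)}\le\sqrt\pi\,\big(\beta^2+\tfrac14\big).$$

**Theorem 4** *Consider the sigmoid loss with any $\beta>0$. For any $\mathcal H$, any prior $P$ and any $\delta\in(0,1]$,*
$$\Pr_{S\sim D^m}\left(\forall Q:\ \mathrm{kl}\big(\widehat{\zeta_Q}\,\big\|\,\zeta_Q\big)\le\frac1m\Big[\sqrt\pi\big(\beta^2+\tfrac14\big)\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\Big]\right)\ge1-\delta .$$
*Moreover, $\lim_N\Gamma_N(\psi,1)/\ln N\ge\frac\pi2\beta^2-1$.*

**Proof** The risk bound follows from Equations 2 and 3. The response of a rule of size $k$ has slope at zero equal to $\mathbf E_0[b_k\sum_i\sigma_i]\le\mathbf E_0|\sum_i\sigma_i|$. For $k\in\{2j+1,2j+2\}$, the last quantity equals $c_j\le\sqrt{2(k+1)/\pi}$. Jensen's inequality gives $\beta\le\sqrt{2(\overline k+1)/\pi}$ for every poll with response $\psi$. Theorem 1 completes the proof. ∎

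As $\beta\to\infty$, the coefficient in Theorem 4 is thus within a factor $2/\sqrt\pi<1.13$ of the best achievable by any representation with $c=1$.

### 5.3 Results for the Hinge Loss

Fix a margin parameter $\gamma\in(-1,1)$ and let $\psi_\alpha(s)=(s+\gamma)_+^\alpha$. Up to an affine change, $\alpha=1$ gives the hinge loss and $\alpha=2$ the squared hinge loss.

**Theorem 5** *For fixed $\alpha>0$, $\gamma\in(-1,1)$ and $c>\|\psi_\alpha\|$,*
$$\Gamma_N(\psi_\alpha,c)=\begin{cases}\Theta(N^{1-\alpha/2})&\text{if }\alpha<2,\\ \Theta(\ln^2N)&\text{if }\alpha=2,\\ \Theta(\ln N)&\text{if }\alpha>2.\end{cases}$$

**Proof** Jackson's theorem gives $E_d(\psi_\alpha)=O(d^{-\alpha})$. Equation 11 then gives all the upper bounds. The lower bound for $\alpha>2$ follows from Theorems 1 and 2.

Let $\alpha<2$, $s_0=-\gamma$ and $\xi_i=(\sigma_i-s_0)/\sqrt{1-s_0^2}$. Differentiating the likelihood twice, and then using the central limit theorem with convergence of moments, we get
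$$\mathcal DB_n\psi_\alpha(s_0)=\mathbf E_{s_0}\Big[\psi_\alpha\Big(\frac1n\sum_i\sigma_i\Big)\sum_{i\ne j}\xi_i\xi_j\Big]\sim(1-s_0^2)^{\alpha/2}\,n^{1-\alpha/2}\;\mathbf E\big[g_+^\alpha(g^2-1)\big], \tag{12}$$
where $g$ is standard normal. The last expectation equals $\alpha\,\mathbf Eg_+^\alpha>0$. Lemma 5, with equal weights and $n=\lfloor N/4\rfloor$, gives the lower bound.

Let $\alpha=2$. We first check that $E_d(\psi_2)=\Omega(d^{-2})$. The best approximants satisfy $\|p_{j+1}-p_j\|=O(4^{-j})$, so Bernstein's inequality gives $|p_j'''|=O(2^j)$ near $s_0$. The third difference of $\psi_2$ at the points $s_0-2h,\ s_0-h,\ s_0,\ s_0+h$ equals $h^2$. Hence $h^2\le8\epsilon_j+O(2^jh^3)$. Taking $h$ to be a small constant times $2^{-j}$ gives $\epsilon_j=\Omega(4^{-j})$.

Now apply Lemma 2 to a representation of cost $\Gamma$, with $n=\lfloor N^{1/5}\rfloor$, $t=n^3$ and $M=n^4$. Since $\|B_n\psi_2-\psi_2\|\le1/n$, we obtain a poll with
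$$\overline k\le\frac{\Gamma+1}{\ln n},\qquad\|p-\psi_2/c\|=O(1/n).$$
Thus $E_d(p)=\Omega(d^{-2})$ for all $d$ up to a constant times $\sqrt n$, and $\|p\|_*=\Omega(\ln n)$. Lemma 3 gives $\Gamma=\Omega(\ln^2n)$. ∎

Allowing a small error does not remove the obstruction for the hinge loss. Suppose that Equation 1 holds only up to $\tau/c$. The proof of Lemma 5 still applies to $\mathbf E_sF(\sigma)$, with $F$ defined by the left side of Equation 7. The error changes Equation 12 by at most $\tau\,\mathbf E|\sum_{i\ne j}\xi_i\xi_j|\le2n\tau$. Choosing $n$ of order $\min(N,\tau^{-2})$ gives, for small $\tau$ and large $N$,
$$c\,(\Gamma+4)=\Omega\big(\min(\sqrt N,1/\tau)\big).$$
The worst-case term $\tau+c\sqrt{(\Gamma+4)/m}$ is therefore $\Omega(m^{-1/3})$ once $N\ge m^{2/3}$. In contrast, the true deviation is $O(\sqrt{\ln N/m})$ [11].

## 6 Conclusion

Sampling a random number of voters, as proposed in [3], is the optimal way to turn a loss into a Gibbs risk with a dimension-free factor on the KL divergence, provided that products are replaced by general rules. This extends the method from power series to exactly the losses with $\sum_d d\,E_d(\psi)<\infty$. For the sigmoid loss, it removes both the scaling factor and the restriction on $\beta$. For rougher losses, a cost $O(N^{1-\alpha/2})$ is equivalent to an approximation rate $O(d^{-\alpha})$.

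Our lower bounds concern reductions to the PAC-Bayes theorem, in the worst case over posteriors and sets of voters. They are not lower bounds on the generalization gap, as the hinge loss shows. We do not know how much smaller the cost can be for structured sets of voters on which few error patterns occur.

## References

[1] David McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[2] John Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

[3] Pascal Germain, Alexandre Lacasse, François Laviolette, and Mario Marchand. A PAC-Bayes risk bound for general loss functions. *Advances in Neural Information Processing Systems 19*, 2006.

[4] Pascal Germain, Alexandre Lacasse, François Laviolette, Mario Marchand, and Jean-Francis Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16:787–860, 2015.

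[5] Andrés Masegosa, Stephan Lorenzen, Christian Igel, and Yevgeny Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *Advances in Neural Information Processing Systems 33*, 2020.

[6] Robert Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26:1651–1686, 1998.

[7] Alexandre Lacasse, François Laviolette, Mario Marchand, and Francis Turgeon-Boutin. Learning with randomized majority votes. *ECML PKDD*, 2010.

[8] John Langford and John Shawe-Taylor. PAC-Bayes & margins. *Advances in Neural Information Processing Systems 15*, 2003.

[9] Valentina Zantedeschi, Paul Viallard, Emilie Morvant, Rémi Emonet, Amaury Habrard, Pascal Germain, and Benjamin Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. *Advances in Neural Information Processing Systems 34*, 2021.

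[10] Julien Bastian, Benjamin Leblanc, Pascal Germain, Amaury Habrard, Guillaume Metzler, Emilie Morvant, and Paul Viallard. On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026.

[11] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[12] Michael Keane and George O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4:213–219, 1994.

[13] Olga Holtz, Fedor Nazarov, and Yuval Peres. New coins from old, smoothly. *Constructive Approximation*, 33:331–363, 2011.

[14] Jere Koskela, Toni Karvonen, Krzysztof Łatuszyński, and Dario Spanò. A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941, 2025.

[15] Mika Göös, Toniann Pitassi, and Thomas Watson. Query-to-communication lifting for BPP. *FOCS*, 2017. arXiv:1703.07666.

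[16] Ronald DeVore and George Lorentz. *Constructive Approximation*. Springer, 1993.

[17] Zeev Ditzian and Vilmos Totik. *Moduli of Smoothness*. Springer, 1987.

[18] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] P. E. Parvanov and B. D. Popov. The limit case of Bernstein's operators with Jacobi weights. *Mathematica Balkanica*, 8:165–177, 1994.

[20] David Andrews and Colin Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 36:99–102, 1974.
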